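\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of the Optimal Prediction Rate\\ for Functional Bilinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional bilinear regression predicts a scalar from a bivariate random function through two univariate coefficient functions. Yang, Shao, Shen and Zhu proposed a penalized estimator for this model and derived its minimax prediction rate by a long linearization argument. We obtain the rate by comparing the objective function at the estimator and at the truth, using two short lemmas. The assumptions on the covariate and the noise are unchanged, and the two domains may differ. The original theorem displays a supremum over all coefficient functions, although its proof treats their norms as constants. We show that the unrestricted statement is false. We prove the rate uniformly on bounded sets, down to a vanishing signal size that is sharp up to a logarithmic factor. A short proof of the matching lower bound is included.

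\medskip
\noindent\textbf{Keywords:} Functional linear regression; Minimax rate; Reproducing kernel Hilbert space; Scalar-on-image regression; Small-ball method.
\end{abstract}

\section{Introduction}

In functional linear regression (FLR), which goes back to \citet{RD91}, a scalar response $Y$ depends on a centered random curve $X$ through
\begin{equation}\label{eq:flr}
Y=\int_{\T}X(t)\beta_0(t)\,dt+\epsilon .
\end{equation}
When $\beta_0$ lies in a reproducing kernel Hilbert space (RKHS), penalized least squares attains the minimax prediction rate $n^{-2r/(2r+1)}$. The exponent $r$ is determined jointly by the kernel and the covariance of $X$ \citep{YC10,CY12}.

For a covariate with two arguments, \citet{YSSZ} introduced the functional bilinear regression (FBLR) model
\begin{equation}\label{eq:fblr}
Y=\int_{\T_1\times\T_2}\alpha_0(s)X(s,t)\beta_0(t)\,ds\,dt+\epsilon ,
\end{equation}
together with an estimator based on a three-term penalty. Their main theorem says that this estimator predicts in Model \eqref{eq:fblr} at the rate known for Model \eqref{eq:flr}. To our knowledge, theirs is the only existing proof. It introduces a population minimizer and a linearized estimator, inverts a block Hessian, and expands the estimating equations in G\^ateaux derivatives of the objective up to order four. The argument takes ten lemmas.

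Some neighboring problems have also been studied. \citet{LRZZ21} analyzed rank-constrained least squares for finite matrices, and \citet{LYZ25} analyzed a Riemannian algorithm for low-rank regression with one functional mode. Neither treats the estimator considered here. \citet{HW19} showed that heavy-tailed errors can slow down least squares, an effect that will reappear in our counterexample.

This article makes three contributions.

First, we give a proof of the main theorem that takes no derivatives and inverts no operator. In suitable coordinates, $\alpha(s)\beta(t)$ is a rank-one matrix of effective size $N_1\times N_2$, and the desired rate is $(N_1+N_2)/n$. Ignoring the rank gives the larger quantity $N_1N_2/n$. Our main observation is that this crude quantity always tends to zero, which is enough for both nonlinear parts of the problem. It makes the empirical quadratic form coercive on matrices of rank two. It also controls the noise in directions normal to the rank-one matrices, because the normal part of the estimation error is quadratically small. The remaining noise consists of one row and one column, and a variance calculation bounds it.

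The tools are known. The coordinates come from the simultaneous diagonalization of \citet{YC10}, and the factorization of the penalty is due to \citet{YSSZ}. Our first lemma is a first-moment form of the small-ball argument of \citet{KM15} and \citet{M15}. Our second rests on a rank-one variant of the curvature bound of \citet[Lemma 4.1]{WCCL16}; see also \citet[Theorem 4.18]{F59}. We prove both lemmas in full, using only textbook inequalities.

Second, we determine how uniformly the theorem holds. The original proof regards the norms of the coefficient functions, and their reciprocals, as constants. Our theorem covers that case and also allows the signal to vanish at a polynomial rate. A counterexample shows that neither the upper nor the lower restriction on the signal can be removed.

Lastly, we prove the minimax lower bound by comparing the volumes of two balls, without a packing construction or Fano's inequality.

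Section \ref{sec:method} recalls the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses their scope. The theorems are proved in Appendix \ref{app:theorems} and the two lemmas in Appendix \ref{app:lemmas}. Appendix \ref{app:example} contains the counterexample, which the proofs of the theorems do not use.

\section{Methodology}\label{sec:method}

\subsection{Notation and definitions}

We work in the setting of \citet{YSSZ}, with zero intercept as in their theory. The data $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$ from Model \eqref{eq:fblr}. The sets $\T_1,\T_2$ are compact. The process $X$ is centered and square integrable, with covariance
\[
\E X(s,t)X(s',t')=C_1(s,s')\,C_2(t,t'),
\]
where $C_1,C_2$ are continuous covariance functions. The error $\epsilon$ is independent of $X$ and has mean zero and variance $\sigma^2<\infty$. We abbreviate $X[f,g]=\int f(s)X(s,t)g(t)\,ds\,dt$.

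The coefficient functions belong to RKHSs $\cH_d=\cH(K_d)$, $d=1,2$. For $f\in\cH_d$, let $\|f\|_K$ be the roughness norm, which may have a null space. Given tuning parameters $\lambda_1,\lambda_2>0$, put
\[
\|f\|_0^2=\int f(s)C_d(s,s')f(s')\,ds\,ds',\qquad
\|f\|_R^2=\|f\|_0^2+\|f\|_K^2,\qquad
\|f\|_\lambda^2=\|f\|_0^2+\lambda_d\|f\|_K^2 .
\]
The argument of a norm identifies its domain. As in \citet{YSSZ}, the norm $\|\cdot\|_R$ makes $\cH_d$ an RKHS with a continuous kernel $R_d$.

\subsection{Objective function}

The estimator $(\ha,\hb)$ is any minimizer over $\cH_1\times\cH_2$ of
\begin{equation}\label{eq:objective}
\frac1n\sum_{i=1}^n\bigl(y_i-x_i[\alpha,\beta]\bigr)^2+J(\alpha,\beta),
\end{equation}
where
\begin{equation}\label{eq:penalty}
\begin{aligned}
J(\alpha,\beta)
&=\lambda_1\|\alpha\|_K^2\|\beta\|_0^2+\lambda_2\|\alpha\|_0^2\|\beta\|_K^2
+\lambda_1\lambda_2\|\alpha\|_K^2\|\beta\|_K^2\\
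&=\|\alpha\|_\lambda^2\|\beta\|_\lambda^2-\|\alpha\|_0^2\|\beta\|_0^2 .
\end{aligned}
\end{equation}
We set the estimator to zero if there is no minimizer. This event will be seen to have vanishing probability.

\section{Theoretical results}\label{sec:theory}

\subsection{Preliminary}\label{sec:prelim}

Fix one domain and drop the index $d$. Write $\cL_C,\cL_R$ for the integral operators with kernels $C,R$. The inclusion $\iota:(\cH,\|\cdot\|_R)\to L_2$ is bounded and satisfies $\iota\iota^*=\cL_R$, and
\[
\|f\|_0^2=\ip{f}{\iota^*\cL_C\iota f}_R .
\]
By Mercer's theorem $\cL_C$ has finite trace, and hence so does $\iota^*\cL_C\iota$. Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $\iota^*\cL_C\iota$, with $R$-orthonormal eigenfunctions $\psi_k$. Adding an orthonormal basis of its null space, if any, gives a basis of $\cH$ that is orthogonal for both $\|\cdot\|_0$ and $\|\cdot\|_K$. Moreover,
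\[
\|\psi_k\|_0^2=s_k,\qquad \|\psi_k\|_K^2=1-s_k .
\]
The $s_k$ are also the positive eigenvalues of $\cL_C^{1/2}\cL_R\cL_C^{1/2}$, and therefore of $\cL_R^{1/2}\cL_C\cL_R^{1/2}$. Thus $\gamma_k=s_k/(1-s_k)\in(0,\infty]$ is the sequence used by \citet{YSSZ}. We impose their two conditions.

\medskip
\noindent\textbf{Condition 1:} on domain $d$, $\gamma_k\asymp k^{-2r_d}$ as $k\to\infty$, for some $0<r_d<\infty$.

\smallskip
\noindent\textbf{Condition 2:} there is $M\ge1$ such that $\E X[f,g]^4\le M\bigl(\E X[f,g]^2\bigr)^2$ for all square integrable $f,g$.

\medskip
Summing over the eigenvalues of domain $d$, define the effective dimension
\[
N_d=\sum_k\frac{s_k}{s_k+\lambda_d(1-s_k)}=\sum_k\frac1{1+\lambda_d/\gamma_k}.
\]
Also put
\[
\kappa_n=\Bigl(\frac{N_1N_2}{n}\Bigr)^{1/2},\qquad r=\min(r_1,r_2),\qquad \nu_n=n^{-2r/(2r+1)} .
\]

\begin{remark}[On Condition 1]
Since $\sum_k s_k<\infty$, Condition 1 forces $r_d>1/2$. For $\lambda_d\le1$ it follows that $N_d\asymp\sum_k\min(1,k^{-2r_d}/\lambda_d)\asymp\lambda_d^{-1/(2r_d)}$. If $\lambda_d\asymp n^{-2r_d/(2r_d+1)}$, then $N_d\asymp n^{1/(2r_d+1)}=o(\sqrt n)$, and so
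\begin{equation}\label{eq:orders}
\lambda_1+\lambda_2+\frac{N_1+N_2}{n}=O(\nu_n),\qquad \kappa_n\to0 .
\end{equation}
\end{remark}

\subsection{Optimal rate of convergence}

Let $\E^*$ denote expectation over an independent copy $X^*$ of $X$. The excess prediction risk is
\[
\cE(\ha,\hb;\alpha_0,\beta_0)=\E^*\bigl(X^*[\ha,\hb]-X^*[\alpha_0,\beta_0]\bigr)^2 .
\]
We write $\cE$ when the arguments are clear. The parameter classes are
\begin{equation}\label{eq:class}
\Theta(\rho,\delta)=\bigl\{(\alpha,\beta)\in\cH_1\times\cH_2:\ \|\alpha\|_R\|\beta\|_R\le\rho,\ \ \|\alpha\|_0\|\beta\|_0\ge\delta\bigr\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Assume Conditions 1--2 and take $\lambda_d\asymp n^{-2r_d/(2r_d+1)}$. For every $\rho<\infty$ and every sequence $\delta_n$ with $\delta_n/\kappa_n\to\infty$, in particular for every constant $\delta_n=\delta>0$,
\[
\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{(\alpha_0,\beta_0)\in\Theta(\rho,\delta_n)}
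\Prob\Bigl(\cE(\ha,\hb;\alpha_0,\beta_0)\ge A\,n^{-\frac{2r}{2r+1}}\Bigr)=0 .
\]
\end{theorem}

\begin{remark}[On the original statement]
Theorem \ref{thm:upper} is Theorem 2 of \citet{YSSZ}, together with the version for distinct domains in their Appendix D, with two conventions made explicit.

First, their supremum is written over all of $\cH_1\times\cH_2$. Their proof absorbs the norms of the coefficient functions and the reciprocals of these norms into constants, which amounts to working on $\Theta(\rho,\delta)$ with fixed $\rho$ and $\delta>0$. Proposition \ref{prop:example} shows that the statement without this convention is false.

Second, their choice $\lambda=O(\nu_n)$ must be read as an exact order, as their variance bound $n^{-1}\lambda^{-1/(2r)}$ requires. Read literally, it would allow $\lambda=0$, in which case the data place only $n$ linear constraints on $\alpha$ for each $\beta$.
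\end{remark}

\begin{proposition}\label{prop:example}
For every $r>1$ there is a model satisfying all the assumptions above, with two identical domains and $r_1=r_2=r$, in which the estimator with $\lambda_1=\lambda_2\asymp\nu_n$ has the following properties.
\begin{enumerate}
\item[(i)] For each $n$, the supremum of $\Prob(\cE\ge1/4)$ over pairs with $\|\alpha_0\|_0=\|\beta_0\|_0=1$ equals one.
\item[(ii)] Along any sequence of pairs with $\|\alpha_0\|_0\|\beta_0\|_0\le\kappa_n/\log^7n$, for instance at $\alpha_0=0$,
\[
\Prob\bigl(\cE\ge\kappa_n^2/\log^{13}n\bigr)\to1,\qquad\text{where }\kappa_n^2\asymp n^{1/(2r+1)}\nu_n .
\]
\end{enumerate}
\end{proposition}

Thus $\rho$ must be finite in Theorem \ref{thm:upper}, and the threshold $\kappa_n$ cannot in general be lowered by more than a logarithmic factor. The next result shows that the rate is optimal on the same classes. As in \citet{YSSZ}, optimality refers to the worst case over error distributions, so normal errors suffice.

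\begin{theorem}\label{thm:lower}
Assume Condition 1 and let $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$. Let $\rho,\delta\ge0$ be such that some pair satisfies both inequalities in \eqref{eq:class} strictly. Then, with the infimum taken over all estimators,
\[
\lim_{a\to0}\ \liminf_{n\to\infty}\ \inf_{\tilde\alpha,\tilde\beta}\ \sup_{(\alpha_0,\beta_0)\in\Theta(\rho,\delta)}
\Prob\Bigl(\cE(\tilde\alpha,\tilde\beta;\alpha_0,\beta_0)\ge a\,n^{-\frac{2r}{2r+1}}\Bigr)=1 .
\]
\end{theorem}

Enlarging the class to $\cH_1\times\cH_2$ gives the lower bound of \citet{YSSZ}.

\section{Discussion}\label{sec:discussion}

The proof is short because it studies the product $\alpha(s)\beta(t)$, on which the objective function is quadratic, and never estimates the two factors separately. This also avoids a difficulty in the linearization approach. The objective is unchanged by $(\alpha,\beta)\mapsto(c\alpha,\beta/c)$, so its Hessian at a nonzero minimizer is singular and cannot be inverted until a normalization is fixed.

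Our bound is a finite-sample one; see \eqref{eq:finite}. It applies to every pair whose objective value is no larger than that of the truth. As in the original theorem, the covariances in the penalty are assumed known. We do not study estimated covariances or the convergence of alternating minimization.

\begin{thebibliography}{99}\small

\bibitem[Cai and Yuan(2012)]{CY12}
T.~T. Cai and M.~Yuan. Minimax and adaptive prediction for functional linear regression. \emph{Journal of the American Statistical Association}, 107:1201--1216, 2012.

\bibitem[Duchi and Wainwright(2013)]{DW13}
J.~C. Duchi and M.~J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

\bibitem[Federer(1959)]{F59}
H.~Federer. Curvature measures. \emph{Transactions of the American Mathematical Society}, 93:418--491, 1959.

\bibitem[Han and Wellner(2019)]{HW19}
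Q.~Han and J.~A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Annals of Statistics}, 47:2286--2319, 2019.

\bibitem[Koltchinskii and Mendelson(2015)]{KM15}
V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015(23):12991--13008, 2015.

\bibitem[Law et~al.(2021)]{LRZZ21}
M.~Law, Y.~Ritov, R.~Zhang, and Z.~Zhu. Rank-constrained least-squares: prediction and inference. arXiv:2111.14287, 2021.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li et~al.(2025)]{LYZ25}
T.~Li, F.~Yao, and A.~R. Zhang. Functional tensor regression. arXiv:2506.09358, 2025.

\bibitem[Mendelson(2015)]{M15}
S.~Mendelson. Learning without concentration. \emph{Journal of the ACM}, 62(3):21, 2015.

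\bibitem[Ramsay and Dalzell(1991)]{RD91}
J.~O. Ramsay and C.~J. Dalzell. Some tools for functional data analysis. \emph{Journal of the Royal Statistical Society, Series B}, 53:539--572, 1991.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Verd\'u and Han(1994)]{VH94}
S.~Verd\'u and T.~S. Han. A general formula for channel capacity. \emph{IEEE Transactions on Information Theory}, 40:1147--1157, 1994.

\bibitem[Wei et~al.(2016)]{WCCL16}
K.~Wei, J.-F. Cai, T.~F. Chan, and S.~Leung. Guarantees of Riemannian optimization for low rank matrix recovery. \emph{SIAM Journal on Matrix Analysis and Applications}, 37:1198--1222, 2016.

\bibitem[Yang et~al.(2023)]{YSSZ}
D.~Yang, J.~Shao, H.~Shen, and H.~Zhu. Optimal functional bilinear regression with two-dimensional functional covariates via reproducing kernel Hilbert space. arXiv:2311.12597, 2023. Published in \emph{Journal of Machine Learning Research}, 26(270):1--52, 2025. Our comments and numbering refer to the arXiv version.

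\bibitem[Yuan and Cai(2010)]{YC10}
M.~Yuan and T.~T. Cai. A reproducing kernel Hilbert space approach to functional linear regression. \emph{Annals of Statistics}, 38:3412--3444, 2010.

\end{thebibliography}

\appendix

\section{Proofs of main theorems}\label{app:theorems}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\paragraph{Coordinates.}
Rescale the bases of Section \ref{sec:prelim} to obtain bases $(e_j)$ of $\cH_1$ and $(e'_k)$ of $\cH_2$ that are orthonormal for $\|\cdot\|_\lambda$. The numbers $p_j=\|e_j\|_0^2$ and $q_k=\|e'_k\|_0^2$ lie in $[0,1]$ and have sums $N_1$ and $N_2$. From now on, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ without subscripts denote the $\ell_2$ norm and inner product of vectors, or the Frobenius norm and inner product of matrices.

Let $W$ be the infinite matrix with entries $X[e_j,e'_k]$, and define $W_i$ from $x_i$ in the same way. Because the covariance is separable, the entries of $W$ are uncorrelated, with variances $p_jq_k$. Hence, for fixed unit vectors $u,v$,
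\begin{equation}\label{eq:moments}
\E\|W\|^2=N_1N_2,\qquad \E\|Wv\|^2\le N_1,\qquad \E\|W^\top u\|^2\le N_2 .
\end{equation}
On square-summable matrices, define the nonnegative quadratic forms
\[
Q(B)=\E\ip WB^2=\sum_{j,k}p_jq_kB_{jk}^2,\qquad
Q_n(B)=\frac1n\sum_{i=1}^n\ip{W_i}B^2,\qquad
J(B)=\|B\|^2-Q(B).
\]
Represent a pair $(\alpha,\beta)$ with coefficient vectors $a,b$ by the matrix $B=ab^\top$. Then $X[\alpha,\beta]=\ip WB$, and $J(\alpha,\beta)=J(B)$ by \eqref{eq:penalty}. So \eqref{eq:objective} is a quadratic function of $B$, minimized over matrices of rank at most one.

Write the true matrix as $B_0=\theta uv^\top$ with unit vectors $u,v$. Here $\theta=\|\alpha_0\|_\lambda\|\beta_0\|_\lambda\ge\delta_n$, which is positive for large $n$. Let $\hB$ represent the estimator and put $\Delta=\hB-B_0$. Then $\cE=Q(\Delta)\le\|\Delta\|^2$.

\paragraph{The good event.}
Set
\[
G=\frac1n\sum_{i=1}^n\epsilon_iW_i,\qquad \zeta^2=\|Gv\|^2+\|G^\top u\|^2 .
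\]
By \eqref{eq:moments}, $\E\|G\|^2=\sigma^2\kappa_n^2$ and $\E\zeta^2\le\sigma^2(N_1+N_2)/n$. Fix $t>0$. By Lemma \ref{lem:design} and Markov's inequality, outside an event of probability at most
\begin{equation}\label{eq:failure}
8\sqrt M\,\kappa_n+\frac{64M\sigma\kappa_n}{\theta}+\frac1t ,
\end{equation}
we have
\begin{gather}
\|B\|^2\le16M\,Q_n(B)+2J(B)\quad\text{for all $B$ of rank at most two},\label{eq:coercive}\\
\|G\|\le\frac{\theta}{64M},\qquad \zeta^2\le\frac{t\sigma^2(N_1+N_2)}n .\label{eq:noise}
\end{gather}
Assume that these inequalities hold. A minimizer then exists. Indeed, the matrices of rank at most one form a weakly closed set, since they are defined by the vanishing of all $2\times2$ minors. On this set the objective is weakly lower semicontinuous, and it is coercive by \eqref{eq:coercive}.

\paragraph{Comparison with the truth.}
The objective is no larger at $\hB$ than at $B_0$, which means that
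\[
Q_n(\Delta)+J(\hB)\le2\ip G\Delta+J(B_0).
\]
Apply \eqref{eq:coercive} to $\Delta$ and use $J(\Delta)\le2J(\hB)+2J(B_0)$. This gives
\begin{align*}
\|\Delta\|^2
&\le16M\{Q_n(\Delta)+J(\hB)\}+4J(B_0)\\
&\le32M\ip G\Delta+20M\,J(B_0)\\
&\le32M\zeta\|\Delta\|+\frac{16M\|G\|}{\theta}\|\Delta\|^2+20M\,J(B_0),
\end{align*}
where the last step is Lemma \ref{lem:noise}. In the last line, the first term is at most $\|\Delta\|^2/4+(32M\zeta)^2$, and the second is at most $\|\Delta\|^2/4$ by \eqref{eq:noise}. Therefore
\begin{equation}\label{eq:finite}
\cE\le\|\Delta\|^2\le40M\,J(\alpha_0,\beta_0)+2048M^2\,\frac{t\sigma^2(N_1+N_2)}n .
\end{equation}
On $\Theta(\rho,\delta_n)$ we have $J(\alpha_0,\beta_0)\le\max(\lambda_1,\lambda_2)\rho^2$ once $\lambda_1,\lambda_2\le1$. By \eqref{eq:orders}, the right side of \eqref{eq:finite} is then at most a constant times $(1+t)\nu_n$, while \eqref{eq:failure} is $1/t+o(1)$. Both bounds are uniform over the class. Let $n\to\infty$ and then $t\to\infty$. \done

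\subsection{Proof of Theorem \ref{thm:lower}}

We threshold a likelihood ratio, as in \citet{VH94}, and compare volumes, as in \citet{DW13}. By symmetry, suppose that $r=r_1$. Take a pair $(\alpha_*,\beta_*)$ satisfying both inequalities in \eqref{eq:class} strictly, scaled so that $\|\beta_*\|_0=1$. Let $m=\lceil n^{1/(2r+1)}\rceil$ and $\tau=c\sqrt{m/n}$. Using the eigenfunctions of the first domain, define
\[
\alpha_z=\alpha_*+\sum_{k=1}^m z_ks_k^{-1/2}\psi_k,\qquad z\in\R^m,\quad \|z\|\le\tau .
\]
Then $\|\alpha_z-\alpha_{z'}\|_0=\|z-z'\|$. Also $\|\alpha_z-\alpha_*\|_0\le\|\alpha_z-\alpha_*\|_R\le\tau s_m^{-1/2}$, which is at most a constant times $c$ by Condition 1. Fix $c\in(0,\sigma]$ small enough that all the pairs $(\alpha_z,\beta_*)$ lie in $\Theta(\rho,\delta)$, for every $n$.

Let $P_z$ be the law of the data under $(\alpha_z,\beta_*)$, and let $L_z=dP_z/dP_0$. Put $D_i=x_i[\alpha_z-\alpha_*,\beta_*]$, so that $\E D_i^2=\|z\|^2$. Under $P_z$ we have $\log L_z=\sigma^{-2}\sum_i(\epsilon_iD_i+D_i^2/2)$, and hence
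\[
\E_z|\log L_z|\le\frac{\sqrt n\,\tau}{\sigma}+\frac{n\tau^2}{2\sigma^2}\le2m .
\]
Given an estimator, let $S_z=\{\cE(\tilde\alpha,\tilde\beta;\alpha_z,\beta_*)<a\nu_n\}$. For every $t>0$,
\[
P_z(S_z)\le P_z(\log L_z>tm)+e^{tm}P_0(S_z)\le\frac2t+e^{tm}P_0(S_z).
\]
For fixed data, the set of $z$ for which $S_z$ occurs has diameter at most $2\sqrt{a\nu_n}\le2\sqrt a\,\tau/c$, by the triangle inequality. It therefore occupies at most a fraction $(2\sqrt a/c)^m$ of the ball $\|z\|\le\tau$. Average the last display over this ball and take $t=\log\{c/(4\sqrt a)\}$, which is positive for small $a$. Fubini's theorem gives
\[
\inf_{\|z\|\le\tau}P_z(S_z)\le\frac{2}{\log\{c/(4\sqrt a)\}}+2^{-m}.
\]
The bound does not depend on the estimator. Let $n\to\infty$ and then $a\to0$. \done

\section{Main lemmas and their proofs}\label{app:lemmas}

\subsection{Main lemmas}

We use the coordinates of Appendix \ref{app:upper}.

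\begin{lemma}\label{lem:design}
Under Condition 2, with probability at least $1-8\sqrt M\kappa_n$, every square-summable matrix $B$ of rank at most two satisfies
\[
\|B\|^2\le16M\,Q_n(B)+2J(B).
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $G,B$ be square-summable matrices, with $B$ of rank at most one. Let $u,v$ be unit vectors, let $\theta>0$, and put $\Delta=B-\theta uv^\top$. Then
\[
\ip G\Delta\le\bigl(\|Gv\|^2+\|G^\top u\|^2\bigr)^{1/2}\|\Delta\|+\frac{\|G\|}{2\theta}\|\Delta\|^2 .
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:design}}

Write $B=a_1b_1^\top+a_2b_2^\top$, and correspondingly $\ip WB=V_1+V_2$. Then
\[
\E V_1V_2=\Bigl(\sum_jp_ja_{1j}a_{2j}\Bigr)\Bigl(\sum_kq_kb_{1k}b_{2k}\Bigr).
\]
Replacing $(a_2,b_1)$ by $(a_2-ca_1,\,b_1+cb_2)$ leaves $B$ unchanged, and a suitable $c$ makes the first factor zero. We may thus assume that $\E V_1^2+\E V_2^2=Q(B)$. By Minkowski's inequality and Condition 2,
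\[
\E\ip WB^4\le M\bigl\{(\E V_1^2)^{1/2}+(\E V_2^2)^{1/2}\bigr\}^4\le4M\,Q(B)^2 .
\]
H\"older's inequality, in the form $(\E V^2)^3\le(\E|V|)^2\,\E V^4$, now yields
\begin{equation}\label{eq:l1l2}
Q(B)\le4M\bigl(\E|\ip WB|\bigr)^2 .
\end{equation}

Next consider the following supremum, taken over matrices of any rank:
\[
\eta=\sup_{\|B\|\le1}\Bigl\{\E|\ip WB|-\frac1n\sum_{i=1}^n|\ip{W_i}B|\Bigr\}\ge0 .
\]
Let $\xi_i$ be independent uniform signs, independent of the data. We use the symmetrization and contraction inequalities (\citealp[Lemmas 26.2 and 26.9]{SB14}; see also \citealp{LT91}). For a countable class $\mathcal F$ with an integrable envelope and a bounded set $S\subset\R^n$, they state that
\begin{align*}
\E\sup_{f\in\mathcal F}\sum_i\{\E f(W)-f(W_i)\}&\le2\,\E\sup_{f\in\mathcal F}\sum_i\xi_if(W_i),\\
\E\sup_{z\in S}\sum_i\xi_i|z_i|&\le\E\sup_{z\in S}\sum_i\xi_iz_i .
\end{align*}
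Apply them in turn over a countable dense subset of the unit ball. By \eqref{eq:moments},
\[
\E\eta\le2\,\E\Bigl\|\frac1n\sum_i\xi_iW_i\Bigr\|\le2\kappa_n .
\]
So $\eta\le1/(4\sqrt M)$ with probability at least $1-8\sqrt M\kappa_n$. On this event, \eqref{eq:l1l2} and the Cauchy--Schwarz inequality give, for all $B$ of rank at most two,
\[
Q(B)\le4M\bigl\{Q_n(B)^{1/2}+\eta\|B\|\bigr\}^2\le8M\,Q_n(B)+\tfrac12\|B\|^2 .
\]
Substituting $Q(B)=\|B\|^2-J(B)$ proves the lemma. \done

\subsection{Proof of Lemma \ref{lem:noise}}

Write $B=(au+f)(bv+g)^\top$ with scalars $a,b$ and vectors $f\perp u$, $g\perp v$. Then
\[
\Delta=(ab-\theta)uv^\top+b\,fv^\top+a\,ug^\top+fg^\top ,
\]
and the four terms are orthogonal. Pairing the first with the fourth and the second with the third,
\begin{align*}
\|\Delta\|^2&=\bigl\{(ab-\theta)^2+\|f\|^2\|g\|^2\bigr\}+\bigl\{b^2\|f\|^2+a^2\|g\|^2\bigr\}\\
&\ge2\bigl(|ab-\theta|+|ab|\bigr)\|f\|\|g\|\ \ge\ 2\theta\|f\|\|g\| .
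\end{align*}
Hence $\ip G{fg^\top}\le\|G\|\|\Delta\|^2/(2\theta)$. With $w=(ab-\theta)u+bf$, the other three terms contribute $\ip{Gv}{w}+\ip{G^\top u}{ag}$ to $\ip G\Delta$. Since $\|w\|^2+\|ag\|^2\le\|\Delta\|^2$, the Cauchy--Schwarz inequality finishes the proof. \done

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

\paragraph{The model.}
On $[0,1]$, let $\phi_k(s)=\sqrt2\cos(k\pi s)$ and
\[
K_d(s,s')=C_d(s,s')=\sum_{k\ge1}k^{-r}\phi_k(s)\phi_k(s') .
\]
These kernels are continuous, and $\gamma_k=k^{-2r}$. Let $X(s,t)=U(s)V(t)$, where $U,V$ are independent copies of $\sum_kk^{-r/2}\xi_k\phi_k$ and the $\xi_k$ are independent uniform signs. A weighted sum of such signs has kurtosis at most $3$, so Condition 2 holds with $M=9$. Let $\epsilon$ be symmetric, with
\[
\Prob(|\epsilon|>x)=(x\log x)^{-2},\qquad x\ge e .
\]
Its variance is finite.

Write $\lambda=\lambda_1=\lambda_2$ and $N=N_1=N_2$. In the coordinates of Appendix \ref{app:upper}, $p_k=q_k=(1+\lambda k^{2r})^{-1}$. The matrix $W$ has rank one, and $\|W\|=N$ exactly.

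\paragraph{Part (i).}
Take $\alpha_0=k^{r/2}\phi_k$ and $\beta_0=\phi_1$. Comparing the objective at $\hB$ and at zero gives
\[
(1-p_kp_1)\hB_{k1}^2\le J(\hB)\le\frac1n\sum_iy_i^2 ,
\]
and the right side has mean $1+\sigma^2$. With $n$ fixed and $k\to\infty$, it follows that $\sqrt{p_kp_1}\,\hB_{k1}\to0$ in probability. Since $\cE\ge(\sqrt{p_kp_1}\,\hB_{k1}-1)^2$, the claim follows.

\paragraph{Part (ii).}
We show that the largest error alone pulls the estimator away from zero. Put $l=\log n$, $H=Q_n+J$ and $Z=n^{-1}\sum_iy_iW_i$. Up to a constant, the objective is $H(B)-2\ip ZB$. A minimizer always exists here, since $J(B)\ge(1-p_1^2)\|B\|^2$. Let $h=H(\hB)^{1/2}$. Optimizing over scalar multiples shows that
\begin{equation}\label{eq:scale}
\ip Z{\hB}=h^2,\qquad h\ge\frac{|\ip ZB|}{H(B)^{1/2}}\quad\text{for every $B$ of rank one}.
\end{equation}
With $b_n=Q_n(B_0)^{1/2}$, the Cauchy--Schwarz and Markov inequalities give
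\begin{equation}\label{eq:weak}
|\ip{Z-G}{B}|\le b_nH(B)^{1/2},\qquad b_n=O_p(\kappa_n/l^7).
\end{equation}

Let $I$ be the first index maximizing $|\epsilon_i|$. Since $n\Prob(|\epsilon|>\sqrt n/l^2)\to\infty$, we have $|\epsilon_I|\ge\sqrt n/l^2$ with probability tending to one. Given the errors, the $W_i$ are independent and centered, and $\ip{W_i}{W_I}$ has second moment at most $N^2$ for $i\ne I$. Therefore
\[
\E H(W_I)\le\frac{N^4}n+2N^2=O(N^2),\qquad
\E\Bigl(\ip G{W_I}-\frac{\epsilon_IN^2}n\Bigr)^2\le\sigma^2\kappa_n^2 .
\]
As $N/l^2\to\infty$, we get $|\ip G{W_I}|\ge N\kappa_n/(2l^2)$ with probability tending to one. Taking $B=W_I$ in \eqref{eq:scale} and \eqref{eq:weak} yields
\[
1/h=O_p(l^2/\kappa_n).
\]
In particular $b_n=o_p(h)$. By \eqref{eq:scale}, \eqref{eq:weak} and Lemma \ref{lem:design}, with probability tending to one,
\begin{equation}\label{eq:large}
\ip G{\hB}\ge h^2/2,\qquad \|\hB\|\le12h .
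\end{equation}

It remains to pass from $h$ to the prediction risk. Let $\Gamma^2=\sum_{j,k}G_{jk}^2/\sqrt{p_jp_k}$. Because $r>1$, we have $\sum_j\sqrt{p_j}=O(N)$, and so $\E\Gamma^2=\sigma^2(\sum_j\sqrt{p_j})^2/n=O(\kappa_n^2)$. Two applications of the Cauchy--Schwarz inequality give
\[
\ip G{\hB}^2\le\Gamma^2\sum_{j,k}\sqrt{p_jp_k}\,\hB_{jk}^2\le\Gamma^2\,Q(\hB)^{1/2}\,\|\hB\| .
\]
Together with \eqref{eq:large}, this gives $Q(\hB)^{1/2}\ge h^3/(48\Gamma^2)$ with probability tending to one. Hence $Q(\hB)^{-1/2}=O_p(l^6/\kappa_n)$. Finally, $\cE^{1/2}\ge Q(\hB)^{1/2}-\kappa_n/l^7$, so $\Prob(\cE\ge\kappa_n^2/l^{13})\to1$. \done

\end{document}
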